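# Latent Order Bandits: Instance-Optimal Regret and Its Finite-Time Remainder

Claude

*Autonomous unpublished manuscript*

**Abstract.** In latent order bandits (LOB), the mean rewards of $k$ arms obey one of $m$ known partial orders. The existing regret bound depends on the orders only through their top arms, and can exceed the optimal rate $C(\mu)\log T$ by an arbitrary factor. General structured bandit algorithms attain this rate, but after a delay that depends on the instance. We show that for orders the delay can be made independent of the instance, and we determine its size. When gaps are at most a constant times the noise level, our anytime algorithm has regret at most
$$C(\mu)\Big[\log T+O\big(d^{1/3}\log^{2/3}T+\sqrt{d\log T}+k\log k\big)\Big],\qquad d=k\min(k,m\log k),$$
for every family of orders and every instance. We prove that the remainder is optimal up to a factor $\log k$ for $T\ge\mathrm{poly}(k)$, and up to a constant if also $m\ge k$ and $\log T\ge\log^2k$. The same algorithm keeps the earlier gap-dependent guarantee and is minimax optimal.

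## 1 Introduction

A recommender system has few interactions with each user, so a bandit algorithm used for personalization must draw on structure that users share. Latent bandits assume that each user belongs to one of a few states with known reward distributions (Maillard and Mannor, 2014; Hong et al., 2020). This is restrictive when people agree on what they like but rate it differently. Mwai et al. (2025) and Carlsson et al. (2026) therefore let a state fix only an *order* of the arms. The main theorem of the latter paper shows that its algorithm, **lobUCB**, does as well as UCB on the arms that top some order. The authors note that it says little about the effect of the remaining constraints.

The theory of structured bandits answers this in the limit. The best coefficient of $\log T$ is the value $C(\mu)$ of an allocation problem (Agrawal et al., 1989; Graves and Lai, 1997), and several algorithms attain it under regularity conditions (Combes et al., 2017; Degenne et al., 2020; Dong and Ma, 2023). In finite time, the agent must also pay for *learning* the allocation. Wagenmaker and Foster (2023) formalize this cost and give non-asymptotic upper and lower bounds in terms of an allocation-estimation coefficient.

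The lower-order terms in these guarantees involve problem-dependent quantities beyond $C(\mu)$, such as the smallest gap. Yet orders help most when the leading arms are nearly tied and $C(\mu)$ is still small. Can regret be bounded in terms of $C(\mu)$ alone, and how quickly can it approach $C(\mu)\log T$?

**Contributions.** (i) We relate $C(\mu)$ to inversions between orders, with a closed form for two states. (ii) We prove a finite-time lower bound on the excess of regret over $C(\mu)\log T$ (Section 2). (iii) We give an algorithm, **lobCT**, that has leading coefficient exactly $C(\mu)$ and matches this excess up to at most a factor $\log k$. It also keeps the gap-dependent bound of **lobUCB** and removes the logarithm from its worst-case bound (Section 3). (iv) We quantify the gain on two examples, including random orders (Section 4).

## 2 Latent order bandits

In each round $t$, an agent plays an arm $a_t\in[k]$. Arm $a$ returns i.i.d. $\sigma$-sub-Gaussian rewards with mean $\mu_a$, where $\sigma$ is known. Let $a^*$ be the best arm, $\mu^*$ its mean, and $\Delta_a=\mu^*-\mu_a$. The regret is $\mathrm{Reg}(T)=\mathbb E\sum_{t\le T}\Delta_{a_t}$. We write $L=\log T$ and $\|x\|_w^2=\sum_aw_ax_a^2$. All $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ hide universal constants only.

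**LOB instances.** Each state $s\in[m]$ carries a known partial order, in which $a\prec_sb$ says that $a$ is the better arm. Let $\mathcal H_s=\{\lambda\in\mathbb R^k:\lambda_a>\lambda_b\text{ whenever }a\prec_sb\}$, with closure $\bar{\mathcal H}_s$. The means lie in $\mathcal H_{s^*}$ for an unknown state $s^*$.

As in Theorem 2 of Carlsson et al. (2026), each state has a top arm $a_s^*$ that precedes all others. An order with several maximal arms can be split into one state for each, provided the best arm is unique. Let $\mathcal A_0$ be the set of top arms, $q=|\mathcal A_0|\ge2$, and $H=\sum_{a\in\mathcal A_0\setminus\{a^*\}}1/\Delta_a$. That theorem bounds the regret of **lobUCB** by
$$O(\sigma^2HL+q\Delta_{\max})\qquad\text{and}\qquad O\big(\sigma\sqrt{\min(k,m)TL}\big).\tag{1}$$

### 2.1 Inversions: How orders determine the optimal rate

Call $s$ a *rival* if $a_s^*\ne a^*$, and define
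$$C(\mu)=\inf\big\{\langle w,\Delta\rangle:\ w\in(0,\infty)^k,\ \ \|\mu-\lambda\|_w^2\ge2\sigma^2\text{ for all rivals }s\text{ and }\lambda\in\bar{\mathcal H}_s\big\}.\tag{2}$$
With Gaussian rewards, any policy with subpolynomial regret on all instances has $\liminf_T\mathrm{Reg}(T)/\log T\ge C(\mu)$ (Graves and Lai, 1997; Carlsson et al., 2026, Theorem 1). A rival is rejected by finding an *inversion*, a pair that it ranks the wrong way.

**Proposition 1.** *For a rival $s$, let $c_s=2\sigma^2/\max_{a\prec_sb}(\sqrt{\Delta_a}-\sqrt{\Delta_b})_+^2$. Then*
$$\max_sc_s\le C(\mu)\le\sum_sc_s\qquad\text{and}\qquad 2\sigma^2/\Delta_{\max}\le C(\mu)\le2\sigma^2H.$$

The proof is in Appendix C. With two states, $C(\mu)$ is the cost of the single best inversion, wherever it lies in the order.

### 2.2 A finite-time lower bound

**Theorem 1.** *There are universal constants $c_0,c_1>0$ with the following property. Let $k\ge6$, $m\ge2$ and $d_0=k\min(k,m)$. There is a family of at most $m$ mutually incompatible partial orders, with $q=2$, such that for every $T\ge k^{c_0}$ and every policy, some Gaussian instance with $\Delta_{\max}\le2\sigma$ has*
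$$\mathrm{Reg}(T)\ge C(\mu)\,[L+c_1\Lambda],\qquad \Lambda=d_0^{1/3}L^{2/3}+\sqrt{d_0L}+k.$$

The policy may know $T$. In the construction (Appendix B), each rival is rejected by comparing one poor arm with a group of nearly optimal arms. To waste only a fraction $\tau$ of the poor arm's samples, the agent must play each group about $L/\tau$ times. Choosing within a group is itself a bandit problem, and these problems together cost about $\sqrt{d_0L/\tau}$. Balancing this against $\tau L$ gives the exponent $2/3$.

## 3 Algorithm

### 3.1 A contrast-testing LOB algorithm: lobCT

Rescale the rewards so that $\sigma=1$, and set
$$r=\min(k,m\log k),\qquad d=kr,\qquad \ell=\log(200k).$$
A *contrast* against $s$ is an element of the polar cone $\mathcal V_s=\{v:\langle v,\lambda\rangle\le0\text{ for all }\lambda\in\bar{\mathcal H}_s\}$. By Farkas' lemma, contrasts are the nonnegative combinations of the vectors $\mathbf e_b-\mathbf e_a$ with $a\prec_sb$.

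The algorithm runs in epochs and doubles a regret budget $B$ after each. Put $R=B/k$. A pilot produces sample sizes $n_a$, sample means $\hat\mu_a$ and gap estimates $\kappa_a\ge1/R$. From these, the algorithm computes a *plan*. This consists of an arm $b\in\mathcal A_0$, weights $\eta\ge0$, a contrast $v^s\in\mathcal V_s$ for each $s$ with $a_s^*\ne b$, and a vector $u\in\mathcal U=\{u\in[0,1]^k:\sum_au_a\le2m\}$. They are chosen to minimize $P$ subject to
$$\sum_a\frac{(v_a^s)^2}{\eta_a}\le2,\qquad\langle v^s,\hat\mu\rangle-4\sum_a|v_a^s|\sqrt{\ell/n_a}\ge2\qquad(a_s^*\ne b),\tag{3}$$
$$\langle\eta,\kappa\rangle\le P,\qquad\sum_a\frac{\eta_a^2\kappa_a}{u_a}\le P^2\min\{P,R/r\}.\tag{4}$$
Here $0/0=0$ and $x/0=\infty$ for $x>0$. The last constraint keeps the cost of the plan insensitive to errors in $\kappa$. If the program is feasible, its minimum is attained by compactness and is positive, and we set $g=B/P$. Otherwise we set $g=0$, $\eta=0$ and $v^s=0$, with $b$ arbitrary.

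**Algorithm 1: Latent order contrast testing (lobCT).** Play each arm in $\mathcal A_0$ once. Call these rewards, and those of step 3, *first rewards*. Let $W$ always denote one plus the range of the first rewards seen so far. Set $B=qW$ and $Z_s=0$ for all $s$. Then repeat the following epoch, drawing fresh samples in each step.

1. **Reference.** Run MOSS (Audibert and Bubeck, 2009) on $\mathcal A_0$ five times, each with horizon $\lceil B^2/q\rceil$. Let $y$ be the median of the five average rewards.
2. **Elimination.** Play each arm in $\mathcal A_0$ once. In round $\tau>q$ of this step, give an arm with $N_a$ samples the confidence radius $\rho_a=\sqrt{10\log(\tau)/N_a}$. An arm in $\mathcal A_0$ is *active* if its upper bound is at least every lower bound. Play a least-sampled active arm $a$, at a charge of $4\rho_a$ if several arms are active and $0$ otherwise. End the step just before the total charge would exceed $B$.
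3. **Scale check.** While $kW\le B$ and some arm lacks a first reward, play such an arm once. If now $kW>B$, go to step 7.
4. **Pilot.** For each $a\in[k]$, grow its sample through the sizes $n_a=1,2,4,\dots$ until $n_a\kappa_a\ge R$, where $\kappa_a=\max\{y-\hat\mu_a,1/R\}$.
5. **Plan.** Solve (3)–(4). Set $Z_s\leftarrow\max\{Z_s,0\}$ for all $s$.
6. **Batches.** For $i=1,2,\dots$:
   - Play each arm $\lceil g\eta_a\rceil$ times (the *planned pulls*), and $n_a$ more times if $i=1$. Let $\bar X^{(i)}$ be the vector of averages in this batch, with $0$ for unplayed arms.
   - Subtract $2$ from every $Z_s$. If $a_s^*\ne b$, also add $g(\langle v^s,\bar X^{(i)}\rangle-1)$.
   - *Exploit:* play each $a\in\mathcal A_0$ for $\lfloor n_ae^{Z(a)}\rfloor$ rounds, where $Z(a)=\min_{s:a_s^*\ne a}Z_s$.
   - If fewer than $B^2e^{di^3}$ rounds have been played in total, go to step 7.
7. Set $B\leftarrow2B$.

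**Theorem 2.** *For every family of partial orders, every LOB instance with $\sigma$-sub-Gaussian rewards and every $T\ge3$, Algorithm 1 satisfies*
$$\mathrm{Reg}(T)\le C(\mu)L+O\big((C(\mu)+\Delta_{\max})\Gamma\big),\qquad\Gamma=d^{1/3}L^{2/3}+\sqrt{dL}+k\log k,\tag{i}$$
$$\mathrm{Reg}(T)=O(\sigma^2HL+q\Delta_{\max}),\tag{ii}$$
$$\mathrm{Reg}(T)=O(\sigma\sqrt{qT}+q\Delta_{\max})\qquad\text{if }T\ge q\log q.\tag{iii}$$

*Proof sketch.* Truncating a vector at $\mu^*$ preserves every weak order constraint. This forces the relevant contrasts to have $\ell_1$-norm at most about $2C(\mu)$, which makes the allocation problem stable under errors in the *square roots* of the gaps. The pilot estimates these to accuracy about $R^{-1/2}$, however small the gaps are. Each batch therefore spends about $B$ and gains evidence about $B/C(\mu)$, with relative loss $\sqrt{dC(\mu)/B}$. Once the evidence reaches $L$, exploitation fills the horizon, and this happens by the time $B$ is of order $(C(\mu)+\Delta_{\max})\Gamma$. Steps 2 and 1 cap the budget at the levels needed for (ii) and (iii). ∎

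Appendix A contains the complete proof. Bound (ii) is the first bound in (1), and (iii) removes the factor $\sqrt L$ from the second. Some additive term in $\Delta_{\max}$ is unavoidable there, as the first pull may be wrong. The rate $\sigma\sqrt{qT}$ is optimal for *every* family. Indeed, the standard lower bound (Auer et al., 2002) uses only mean vectors $\delta\mathbf e_a$, and for $a\in\mathcal A_0$ these are limits of LOB instances.

The main improvement is (i). If $\Delta_{\max}\le2\sigma$, as for rewards in $[0,1]$ with $\sigma=1/2$, then $\Delta_{\max}\le2C(\mu)$ by Proposition 1. The instance then enters the bound only through $C(\mu)$, and Theorems 1 and 2 combine as follows.

**Corollary 1.** *Let $\mathcal R=\sup_{\rm family}\inf_{\rm policy}\sup_\mu\mathrm{Reg}(T)/C(\mu)$, over families of at most $m$ orders on $k\ge6$ arms and Gaussian instances with $\Delta_{\max}\le2\sigma$. For $T\ge k^{c_0}$, we have $c_1\Lambda\le\mathcal R-\log T\le O(\Lambda\log k)$. If also $m\ge k$ and $\log T\ge\log^2k$, then*
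$$\mathcal R=\log T+\Theta\big((k\log T)^{2/3}+k\sqrt{\log T}\big).$$

With many states, regret $O(C(\mu)\log T)$ on all instances thus becomes possible exactly when $\log T$ reaches order $k^2$.

### 3.2 Time complexity of lobCT

There are $O(\log T)$ epochs, each with at most one plan. For fixed $b$ and $P$, (3)–(4) is a second-order cone feasibility problem with $O(mk^2)$ variables. Feasibility is monotone in $P$, so bisection applies. The analysis takes the minimum to be exact.

## 4 Examples

**An arm that is never optimal can be worth playing.** Take $\sigma=1$, the orders $1\prec2\prec3$ and $2\prec3\prec1$, and Gaussian rewards with $\mu=(0,-\gamma,-1)$. Since **lobUCB** plays only arms 1 and 2, its regret is at least $(2/\gamma-o(1))\log T$ (Lai and Robbins, 1985). Proposition 1 gives $C(\mu)=2$. Hence **lobCT** has regret at most $2\log T+O(\log^{2/3}T)$, uniformly in $\gamma\in(0,1)$.

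**Random orders are informative.** As in the synthetic environment of Carlsson et al. (2026), let the sorted means be spaced $\gamma$ apart and the other orders be uniformly random permutations. Put $h=\lfloor k/2\rfloor$ and pair the arms of ranks $j$ and $j+h$ for $j\le h$. A random order inverts these disjoint pairs independently, each with probability $1/2$. By Hoeffding's inequality, all rivals invert at least $h/4$ of them with probability at least $1-me^{-h/8}$.

Under equal weights $w$, each inverted pair adds at least $w(h\gamma)^2/2$ to the squared distance in (2). So $w=16\sigma^2/(h^3\gamma^2)$ is feasible, and with Proposition 1 we get $C(\mu)=\Theta(\sigma^2/(k\gamma))$. The coefficient in (1) is larger by a factor $\Omega(q)$, and by $\Theta(k\log k)$ when $q=k$.

## 5 Discussion

We have shown that the optimal logarithmic rate of LOB can be approached uniformly over instances with bounded gaps, and have determined how fast. The exponent $2/3$ reflects the cost of learning which nearly optimal arms make the cheapest comparisons.

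Our algorithm builds on several known ideas. Estimating an allocation and then testing it goes back to Agrawal et al. (1989) and Graves and Lai (1997); see also Dong and Ma (2023). Degenne et al. (2020) put a floor $\varepsilon$ under the gaps and show that, for small $\varepsilon$, it costs order $\sqrt\varepsilon$. Lemma 1 below is a counterpart for orders that allows arbitrary perturbations and has universal constants. It uses the duality of isotonic regression (Barlow and Brunk, 1972). The statistics $Z_s$ combine test supermartingales (Ramdas et al., 2023) with the restart of Page (1954), and step 2 adapts successive elimination (Even-Dar et al., 2006).

Particular order structures appear in unimodal, categorized and multimodal bandits (Combes and Proutiere, 2014; Jedor et al., 2019; Réveillard and Combes, 2025). Asymptotic and minimax optimality were combined for unstructured bandits by Ménard and Garivier (2017). Jun and Zhang (2020) showed that, with structure, following the asymptotically optimal allocation can give linear worst-case regret. We know of no earlier matching bounds on the uniform remainder for an order structure.

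**Limitations.** A gap of at most a factor $\log k$ remains in the remainder when $m\ll k$ or $\log T\ll\log^2k$. Theorem 1 concerns the hardest family, and others may admit a smaller remainder. We do not claim that the dependence on $\Delta_{\max}$ is optimal when gaps are much larger than $\sigma$. The constants are not tuned, and we report no experiments.

## A Proof of the regret bound for lobCT

In all appendices, $\sigma=1$ and $C=C(\mu)$.

### A.1 Stability of the allocation problem

**Lemma 1.** *Let $C'>C$, $\kappa\in(0,\infty)^k$ and $\delta_a=|\sqrt{\kappa_a}-\sqrt{\Delta_a}|$. There are $\eta\ge0$, $u\in\mathcal U$ and, for each rival $s$, a contrast $v^s\in\mathcal V_s$ such that*

- *(a) $\langle v^s,\mu\rangle=2$ and $\sum_a(v_a^s)^2/\eta_a\le2$;*
- *(b) $\sum_a|v_a^s|\sqrt{\kappa_a}\le\sqrt{2C'}+2C'\|\delta\|_\infty$;*
- *(c) $\langle\eta,\kappa\rangle\le(\sqrt{C'}+C'\|\delta\|_u)^2$;*
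- *(d) $\sum_a\eta_a^2\kappa_a/u_a\le C'^2\langle\eta,\kappa\rangle$.*

*Proof.* Take $w$ feasible in (2) with $\langle w,\Delta\rangle\le C'$. For a rival $s$, let $\lambda$ be the projection of $\mu$ on $\bar{\mathcal H}_s$ in $\|\cdot\|_w$, so that $\|\mu-\lambda\|_w^2\ge2$. Define
$$v_a^s=2w_a(\mu_a-\lambda_a)/\|\mu-\lambda\|_w^2.$$
Since $\bar{\mathcal H}_s$ is a closed convex cone, $v^s\in\mathcal V_s$ and $\langle v^s,\lambda\rangle=0$. Thus $\langle v^s,\mu\rangle=2$ and $\sum_a(v^s_a)^2/w_a\le2$.

The cone contains all constant vectors, so $\sum_av_a^s=0$. It is also closed under truncation at $\mu^*$, so $\lambda_a\le\mu^*$ and hence $v_a^s\ge-w_a\Delta_a$. The negative and positive parts of $v^s$ therefore each have mass at most $C'$, which gives
$$\|v^s\|_1\le2C',\qquad\|v^s\|_\infty\le C'.$$
Cauchy–Schwarz gives $\sum_a|v_a^s|\sqrt{\Delta_a}\le\sqrt{2C'}$, and (b) follows.

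Set $u_a=\max_s|v_a^s|/C'$, so that $u\in\mathcal U$. Put $\eta_a=0$ where $u_a=0$, and ignore these coordinates from now on. Call a weight vector *admissible* if it satisfies the inequality in (a) for all rivals. Admissibility is a convex condition on the reciprocals of the weights. Both $w$ and $h=C'^2u$ are admissible, the latter because $\sum_a(v_a^s)^2/h_a\le\|v^s\|_1/C'$. Let $\eta$ minimize $\langle\eta,\kappa\rangle$ over the closed set of admissible vectors.

For $t\in(0,1)$, the vector $\eta'$ with $1/\eta'_a=t/w_a+(1-t)/h_a$ is admissible. By Cauchy–Schwarz,
$$\eta_a'\kappa_a\le\eta_a'(\sqrt{\Delta_a}+\delta_a)^2\le w_a\Delta_a/t+h_a\delta_a^2/(1-t).$$
Summing over $a$ and optimizing $t$ proves (c). The vector with reciprocals $(1-t)/\eta_a+t/h_a$ is admissible too. The derivative of its cost at $t=0$ is $\langle\eta,\kappa\rangle-\sum_a\eta_a^2\kappa_a/h_a$. Minimality makes this nonnegative, which is (d). ∎

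### A.2 Conventions

Assume $T>q$, since otherwise the regret is at most $q\Delta_{\max}$. Draw all rewards in advance, with independent tables for the first rewards and for each step and batch of each epoch. The pilot, the plan and all $\bar X^{(i)}$ of an epoch are then defined whether or not they are executed.

*Until the last paragraph of Appendix A, we condition on the first rewards of all arms.* Let $\xi_a$ be their noise terms, and let $W_0$ and $W_1$ be one plus their range over $\mathcal A_0$ and over $[k]$. The budgets $B_j=2^{j-1}qW_0$ are now deterministic. Epoch $j$ includes steps 4–6 exactly when $B_j\ge kW_1$, and we then call it a *testing epoch*. Define
$$Q=1+|\xi_{a^*}|+\frac1q\sum_{a\in\mathcal A_0}|\xi_a|+\frac1k\sum_a|\xi_a|.$$
We write $x\lesssim x'$ for $x\le cQ^cx'$, where $c$ is a universal constant that may change from line to line. Note that $\ell\lesssim\log k\le r$.

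An epoch or batch is *reached* if fewer than $T$ rounds have been played when it begins. Let $p_j$ be the probability that epoch $j$ is reached, and put $S=\sum_jp_jB_j$. Reaching epoch $j$ is independent of that epoch's tables.

Any arm whose first reward has been seen satisfies $\Delta_a\le W+|\xi_a|+|\xi_{a^*}|$. Therefore
$$\sum_{a\in\mathcal A_0}\Delta_a\le QB\ \text{ in every epoch},\qquad D:=\sum_a\Delta_a\le QB\ \text{ in testing epochs}.\tag{5}$$
Just before the last pull made in step 3, we have $kW\le B$. The same inequality then shows that all first rewards together cost at most $(q+1)\Delta_{\max}+QS$ in expectation.

### A.3 One epoch

**What does step 1 provide?** On $q$ arms with 1-sub-Gaussian rewards, MOSS with horizon $n$ has regret at most $39\sqrt{qn}$ plus the sum of the gaps (Lattimore and Szepesvári, 2020, Theorem 9.1). By (5), step 1 costs $\lesssim B$. It fills the horizon if $B\ge\sqrt{qT}$.

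Each run's average reward differs from $\mu^*$ by $\lesssim q/B\le1/R$ in expectation. Let $\zeta=y-\mu^*$. A large error of the median requires large errors in three runs, so Markov's inequality gives $\mathbb P(R|\zeta|>x)\lesssim x^{-3}$. Hence $\mathbb E(R\zeta)^2\lesssim1$.

**What does step 2 provide?** Call its round $\tau\ge q+1$ *good* if, for all $a\in\mathcal A_0$ and $n\le\tau$, the mean of the first $n$ samples is within $\sqrt{10\log(\tau)/n}$ of $\mu_a$. Round $\tau$ is bad with probability at most $2q\tau^{-4}\le2\tau^{-3}$, and these bounds sum to less than $1/4$.

In a good round $a^*$ is active. If several arms are active and $a$ is played, every active arm has gap at most $4\rho_a$. The charge is then at least $\tilde\Delta_a=\max\{\Delta_a,\min_{a'\in\mathcal A_0\setminus\{a^*\}}\Delta_{a'}\}$. Charges thus cover the regret of good rounds, and step 2 costs $\lesssim B$.

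If all rounds are good, then up to round $T$ arm $a$ is charged only while $N_a\le160L/\tilde\Delta_a^2$. Its charges total at most $320L/\tilde\Delta_a$. So if $B\ge640HL$, step 2 fills the horizon with probability at least $3/4$.

**How accurate is the pilot?** In a testing epoch, define
$$G_a=\sqrt{n_a}\,|\hat\mu_a-\mu_a|,\qquad Y_a=1+R|\zeta|+G_a,\qquad U=\max\Big\{1,\ \max_{u\in\mathcal U}\|Y\|_u/\sqrt r\Big\}.$$

**Lemma 2.** *We have $\mathbb P(G_a\ge x)\le15e^{-x^2/4}$, $\mathbb E\|Y\|_\infty^2\lesssim\ell$, $\mathbb EU^2\lesssim1$ and $\mathbb E\sum_an_a\Delta_a\lesssim B$. Moreover,*
$$|\kappa_a-\Delta_a|\le Y_a\sqrt{\kappa_a/R},\qquad|\sqrt{\kappa_a}-\sqrt{\Delta_a}|\le Y_a/\sqrt R.\tag{6}$$

*Proof.* Condition on $y$. Let $z=\max\{y-\mu_a,1/R\}$ and $\nu=R/z\le R^2$, and let $n$ be a power of two.

If $n\le\nu/2$, stopping at $n$ requires the noise to sum to at most $-R/2$. Thus $\mathbb P(n_a=n)\le e^{-R^2/(8n)}\le e^{-\nu/(8n)}$.

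If $n\ge\max\{2,4\nu\}$, continuing past $n/2$ requires $\nu<R^2$, so that $z=y-\mu_a$. It also requires the mean of $n/2$ samples to exceed $\mu_a+z/2$. Thus $\mathbb P(n_a=n)\le e^{-nz^2/16}\le e^{-n/(16\nu)}$.

At most four values of $n$ remain, and $\sum_{i\ge1}e^{-2^i/16}<3$. Hence $\sum_n\sqrt{\mathbb P(n_a=n)}\le10$. Applying Cauchy–Schwarz for each $n$ gives $\mathbb P(G_a\ge x)\le10\sqrt2e^{-x^2/4}$. It follows that $\mathbb EY_a^2\lesssim1$ and $\mathbb E\|Y\|_\infty^2\lesssim\ell$. The bound on $U$ follows from $\|Y\|_u^2\le\min\{\|Y\|_2^2,2m\|Y\|_\infty^2\}$.

The same tails give $\mathbb E[n_a\mid y]\le1+O(\nu)$. As $\Delta_a\le z+|\zeta|$, we get $\mathbb E[n_a\Delta_a\mid y]\le\Delta_a+O(R+R^2|\zeta|)$. Sum over $a$ and use (5).

Finally, $|\kappa_a-\Delta_a|\le1/R+|\zeta|+G_a/\sqrt{n_a}$, and both $1/R$ and $1/\sqrt{n_a}$ are at most $\sqrt{\kappa_a/R}$. This is the first part of (6). Dividing by $\sqrt{\kappa_a}+\sqrt{\Delta_a}$ gives the second. ∎

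**How good is the plan?** Put
$$\epsilon=\sqrt{rC/R}=\sqrt{dC/B},\qquad\phi=2\big(4\sqrt\ell+\|Y\|_\infty\big)\sqrt{C/R}.$$
By Lemma 2, $\mathbb E\phi^2\lesssim C\ell/R\lesssim\epsilon^2$.

**Lemma 3.** *The plan satisfies*
$$g\ge\frac BC\cdot\frac{(1-\phi)_+^2}{(1+\epsilon U)^2},\qquad\mathbb E\big(g\langle\eta,\Delta\rangle-B\big)_+\lesssim B\min\{1,\epsilon\}.$$

*Proof.* For the first claim, assume $\phi<1$. We apply Lemma 1 and write $C$ for $C'$, since the conclusion passes to the limit $C'\downarrow C$. By (b), (6) and $n_a\kappa_a\ge R$, the contrasts of that lemma satisfy
$$\sum_a|v_a^s|\Big(|\hat\mu_a-\mu_a|+4\sqrt{\ell/n_a}\Big)\le\phi+\phi^2/2\le2\phi.$$
Multiply them by $\alpha=1/(1-\phi)$ and the weights by $\alpha^2$. Then (3) holds with $b=a^*$.

Take $P=\alpha^2C(1+\epsilon U)^2$. The first part of (4) follows from (c), because $\sqrt C\|\delta\|_u\le\epsilon U$. By (d), the sum in the second part is at most $\alpha^2C^2P$. This suffices, since $P\ge\alpha C$ and $P\ge\alpha^2C\epsilon^2=\alpha^2C^2r/R$. The minimum is thus at most this $P$, which proves the first claim.

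Now consider the plan actually chosen, with value $P$; the infeasible case is trivial. By (6), Cauchy–Schwarz and (4),
$$g\langle\eta,\Delta\rangle\le B+g\Big(\sum_a\frac{\eta_a^2\kappa_a}{u_a}\Big)^{1/2}\frac{\|Y\|_u}{\sqrt R}\le B+BU\min\{1,\sqrt{rP/R}\}.$$
If $\phi\le1/2$ and $\epsilon\le1$, the first claim gives $\sqrt{rP/R}\le4\epsilon U$. So the last minimum is always at most $\min\{1,2\phi+4\epsilon U\}$. The second moments of $U$ and $\phi$ finish the proof. ∎

**How much evidence does a batch collect?** Let $\chi_i=\|\bar X^{(i)}-\mu\|_{g\eta}$ and $\Xi_i=\chi_i+\|\hat\mu-\mu\|_{g\eta}$. Given the plan, $\chi_i^2$ is a sum of squares of $k$ independent centered 1-sub-Gaussian variables. Together with $g\langle\eta,\kappa\rangle\le kR$, this gives
$$\mathbb E[e^{\chi_i^2/4}\mid\text{plan}]\le2^{k/2},\qquad\|\hat\mu-\mu\|_{g\eta}^2\le k\|Y\|_\infty^2\le dU^2,\qquad\mathbb E\Xi_i^2\lesssim d.\tag{7}$$

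**Lemma 4.** *Batch $i$ adds at least $X_i=g-\sqrt{2g}\,\Xi_i-2$ to $Z_s$ for every rival $s$.*

*Proof.* By (3), $g|\langle v^s,x\rangle|\le\sqrt{2g}\|x\|_{g\eta}$ for all $x$, and $g\langle v^s,\hat\mu\rangle\ge2g$. This proves the claim when $a_s^*\ne b$. If $a_s^*=b$, then $b\ne a^*$, so the plan has a contrast against $s^*$. Since $\langle v^{s^*},\mu\rangle\le0$, we get $2g\le g\langle v^{s^*},\hat\mu-\mu\rangle\le\sqrt{2g}\,\Xi_i$, and hence $X_i\le-2$. ∎

**When does an epoch fill the horizon?**

**Lemma 5.** *There is $K\lesssim1$ such that $p_{j+1}\le p_j/4$ whenever $B_j\ge kW_1+KC\Gamma$.*

*Proof.* Condition on any past that reaches epoch $j$, and take $K=cQ^c$ with $c$ large. Since $\Gamma\ge k\log k$, we have $\mathbb E\phi^2\lesssim1/K$. So with probability at least $7/8$, both $\phi\le1/2$ and $U\lesssim1$. On this event, Lemma 3 gives
$$g\gtrsim\min\{B/C,\ (B/C)^2/d\}\ge K\min\{\Gamma,\Gamma^2/d\},$$
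with implied constants that do not depend on $K$.

Suppose $L\le d$. Then $\Gamma\ge\sqrt{dL}\ge L$, so $g\ge L+2$. With probability at least $1-17ke^{-\ell}>7/8$, both $\hat\mu_a$ and $\bar X_a^{(1)}$ are within $2\sqrt{\ell/n_a}$ of $\mu_a$ for all $a$. By (3), every contrast in the plan then has $\langle v^s,\mu\rangle\ge2$, which forces $b=a^*$, and also $\langle v^s,\bar X^{(1)}\rangle\ge2$. After the first batch, $Z(a^*)\ge g-2\ge L$, and exploitation fills the horizon.

Suppose $L>d$. Then $\Gamma\ge d$ and $g\gtrsim K\Gamma$. By (7) and Ville's maximal inequality, with probability at least $7/8$,
$$\sum_{i'\le i}\chi_{i'}^2\le2ik\log2+4\log8\qquad\text{for all }i.$$
Since $X_i\ge g/2-\Xi_i^2-2$, we then have $Z(a^*)\ge i(g/2-cQ^cd)$ after batch $i$. By (6), $n_{a^*}\ge R/\kappa_{a^*}\ge R^2/Y_{a^*}^2\ge B^2/(k^2rU^2)$. So for large $K$, the exploitation after each batch $i$ lasts at least $B^2e^{i\Gamma}$ rounds. If the epoch ended after batch $i$ and before round $T$, we would have $i\Gamma<L$ and $i\Gamma<di^3$. These imply $\Gamma^3<d(i\Gamma)^2<dL^2$, contradicting the definition of $\Gamma$. ∎

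### A.4 Summing over epochs

**How much does exploiting the wrong arm cost?** By (3) and $\langle v^{s^*},\mu\rangle\le0$, a planned contrast against $s^*$ satisfies
$$\mathbb E\big[\exp\big(g\langle v^{s^*},\bar X^{(i)}\rangle-g\big)\,\big|\,\text{pilot, plan}\big]\le1.$$
Each batch therefore multiplies the conditional expectation of $e^{Z_{s^*}}$ by at most $e^{-2}$.

For a reached testing epoch $j$, let $F_j$ be the sum over all $i\ge1$ of the value that $e^{Z_{s^*}}$ would have after batch $i$. Otherwise, and for $j=0$, let $F_j=0$. After step 5 of epoch $j$, $e^{Z_{s^*}}\le1+F_{j-1}$. Since $\sum_{i\ge1}e^{-2i}<1/6$,
$$\mathbb E[F_j\mid\text{earlier epochs, pilot, plan}]\le\big(\mathbf 1\{j\text{ reached}\}+F_{j-1}\big)/6.$$
As $B_j=2B_{j-1}$ and at most $T$ epochs are reached, this gives $\sum_jB_j\mathbb EF_j\le S/4$.

For $a\ne a^*$ we have $Z(a)\le Z_{s^*}$, so exploitation in epoch $j$ costs at most $F_j\sum_an_a\Delta_a$. The pilot is independent of earlier epochs, so by Lemma 2 this has expectation $\lesssim B_j(p_j+\mathbb EF_{j-1})$. The total is $\lesssim S$.

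**How large do the budgets become?** Call $\beta\ge B_1$ *sufficient* if $p_{j+1}\le p_j/4$ whenever $B_j\ge\beta$. Summing geometric series then gives $S=O(\beta)$ and $\sum_jp_j\sqrt{B_j}=O(\sqrt\beta)$. Lemma 5 and the analyses of steps 2 and 1 provide three sufficient values:
$$\beta_1=kW_1+KC\Gamma,\qquad\beta_2=qW_0+640HL,\qquad\beta_3=qW_0+\sqrt{qT}.$$
Fix one of them and call it $\beta$. We have shown that everything except the planned pulls costs at most $(q+1)\Delta_{\max}+cQ^c\beta$.

**How much do the planned pulls cost?** In one batch they cost at most $g\langle\eta,\Delta\rangle+D$, which has expectation $\lesssim B$. Batch $i+1$ is reached only if $T>B^2e^{di^3}$. Epoch $j$ thus has at most $1+\log_+(T/B_j^2)$ reached batches, and the planned pulls cost
$$\lesssim S+\sum_jB_j\log_+(T/B_j^2)\lesssim\beta+\sqrt T.\tag{8}$$
If $L\le d$, each epoch has at most one reached batch, and they cost $\lesssim\beta$.

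Now let $L>d$, and put $\Gamma_0=d^{1/3}L^{2/3}\le\min\{L,\Gamma\}$. Each epoch has at most $I=1+\lfloor(L/d)^{1/3}\rfloor$ reached batches, and $I\sqrt d\le2\sqrt{\Gamma_0}$. Suppose that a nonnegative quantity attached to each batch depends only on the tables of its epoch, and has expectation $\lesssim\sqrt{dxB}$ for some $x>0$. Its expected sum over reached batches is then
$$\lesssim I\sum_jp_j\sqrt{dxB_j}\lesssim\sqrt{\Gamma_0x\beta}\le\beta+x\Gamma_0.\tag{9}$$
We will use this with $B\epsilon=\sqrt{dCB}$.

Let $\Sigma$ be the expected sum of $B$ over reached batches. Batches with $\epsilon>1$ have $B\le B\epsilon$, so (9) covers them. For $\epsilon\le1$, Lemma 3 and $\sqrt{2g}\,\Xi_i\le\epsilon g+\Xi_i^2/(2\epsilon)$ give
$$B\le CX_i+\psi_i,\qquad\psi_i=B(\epsilon+2\phi+2\epsilon U)+C\Xi_i^2/(2\epsilon)+2C.$$
Here $\mathbb E\psi_i\lesssim B\epsilon$, by (7) and $Cd=B\epsilon^2$.

The reached batches with $\epsilon\le1$ are consecutive. Before the first of them, $Z(a^*)\ge0$, and step 5 never decreases $Z(a^*)$. After each but the last, $Z(a^*)<L$, since otherwise exploitation would fill the horizon. By Lemma 4, the $X_i$ of all but the last therefore sum to at most $L$. The last has expected budget at most $S$. With (9), we obtain
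$$\Sigma\le CL+cQ^c(\beta+C\Gamma_0).$$

By Lemma 3 and (9), the excess costs $(g\langle\eta,\Delta\rangle-B)_+$ add $\lesssim\beta+C\Gamma_0$. The rounding terms $D$ add at most $Q\Sigma$, by (5). They also add $\lesssim\beta+\Delta_{\max}\Gamma_0$, by (9) and $D\le\sqrt{k\Delta_{\max}QB}$. Hence the planned pulls cost at most
$$\min\Big\{CL+cQ^c\big(\beta+(C+\Delta_{\max})\Gamma\big),\ \ cQ^c(\beta+CL)\Big\}.\tag{10}$$
This holds for $L\le d$ as well.

**Overall regret.** It remains to average over the first rewards. Each moment of $Q$ is bounded by a universal constant, so Cauchy–Schwarz gives
$$\mathbb E[Q^cW_0]=O(\Delta_{\max}+\sqrt{\log q}),\qquad\mathbb E[Q^cW_1]=O(\Delta_{\max}+\sqrt{\log k}).$$

- For (i), use $\beta_1$ and the first bound in (10). The term $CL$ carries no factor $Q$. The term $k\sqrt{\log k}$ is absorbed because $C+\Delta_{\max}\ge2$ by Proposition 1.
- For (ii), use $\beta_2$, the second bound in (10) and $C\le2H$. Also, $q\sqrt{\log q}\le2(q-1)\sqrt L\le HL+q\Delta_{\max}$, since $L/\Delta_a+\Delta_a\ge2\sqrt L$.
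- For (iii), use $\beta_3$, (8) and $q\sqrt{\log q}\le\sqrt{qT}$. ∎

## B Proof of the lower bound

Taking $c_0$ large makes $L/\log k$, and hence $L$, as large as needed. Suppose that a policy has $\mathrm{Reg}(T)\le C(\mu)(L+c_1\Lambda)$ on every instance of the family below with $\Delta_{\max}\le2$. We may assume $c_1\le1/3$, so that $L+c_1\Lambda\le2kL$.

**The orders.** Let $p=\min\{m-1,\lfloor k/3\rfloor-1\}$ and $h=\lfloor(k-3)/p\rfloor-1$. Then $h\ge2$, $p\ge\min(k,m)/8$ and $k/4\le ph\le k$. Besides arms $1,2,3$, choose disjoint *groups* $\mathcal G_1,\dots,\mathcal G_p$ of $h$ arms each, and $p$ further arms called *tags*.

In state $0$, arm 1 precedes all others. In state $i\in[p]$, arm 2 precedes all others, arm 3 precedes $\mathcal G_i$, and tag $i$ precedes the other tags. The tags serve only to make the states mutually incompatible.

**The instances.** Let $\gamma=(kL)^{-4}$, and let $\theta\in(0,1-\gamma]$ be chosen later. A vector $\omega$ selects one *good* arm in each group, and the rest of the group is *bad*. In $\mu^\omega\in\mathcal H_0$, arm 1 has mean $0$, arm 3 has mean $-1$, bad arms have mean $-\gamma-\theta$, and all other arms have mean $-\gamma$.

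Give arm 3 the weight $w_3=2(1+1/(kL))/(1-\gamma)^2$, each good arm the weight $kLw_3$, and the other arms arbitrarily small weights. By (14) below, this is feasible in (2). So $C(\mu^\omega)\le2+O(1/(kL))$, and
$$\mathrm{Reg}_\omega(T)\le2L+2c_1\Lambda+O(1)\le5kL.\tag{11}$$

**What must the policy sample?** Fix $\omega$, $i\in[p]$ and $\tau\in[0,1]$. Obtain $\lambda\in\bar{\mathcal H}_i$ from $\mu=\mu^\omega$ by setting $\lambda_2=\gamma$, $\lambda_3=-\tau$, and $\lambda_a=\min\{\mu_a,-\tau\}$ for $a\in\mathcal G_i$. With $N$ counting pulls up to round $T$, put
$$V=\sum_{a\ne2}N_a(\mu_a-\lambda_a)^2\le(1-\tau)^2N_3+\tau^2N_{\mathcal G_i}.$$
Let $J=L-11\log(kL)-L^{3/5}-2\ge L/2$. We claim that
$$\mathbb P_\omega(V\le2J)\le1/L.\tag{12}$$

For a fixed policy and horizon, regret is continuous in the means. The vector $\lambda$ is a limit of instances in $\mathcal H_i$, and it has $H=1/\gamma$. Proposition 1 and our supposition thus give $\mathrm{Reg}_\lambda(T)\le4kL/\gamma$. Under $\lambda$, every arm except arm 2 has gap at least $\gamma$. As $T\ge2\gamma^{-2}$, Markov's inequality and (11) give
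$$\mathbb P_\lambda(N_2\le\gamma^{-2})\le8(kL)^9/T,\qquad\mathbb P_\omega(N_2>\gamma^{-2})\le5(kL)^{-3}.$$

The log-likelihood ratio of $\mathbb P_\omega$ to $\mathbb P_\lambda$ is $M+(V+4\gamma^2N_2)/2$. Under $\mathbb P_\omega$, $M$ is a martingale with Gaussian increments and predictable variation $V+4\gamma^2N_2$. On $\mathcal E=\{V\le2J,\ N_2\le\gamma^{-2}\}$, this variation is at most $2J+4\le2L$. The exponential martingale bound gives $\mathbb P_\omega(\mathcal E,\ M>L^{3/5})\le e^{-L^{1/5}/4}$. On the rest of $\mathcal E$, the likelihood ratio is at most $T(kL)^{-11}$. Altogether, $\mathbb P_\omega(V\le2J)\le e^{-L^{1/5}/4}+13(kL)^{-2}$, which proves (12).

Taking $\tau=0$ gives $\mathbb P_\omega(N_3>2J)\ge1-1/L$, so arm 3 always costs at least $2J-2$. We now choose $\theta$ so that
$$\max_\omega\mathrm{Reg}_\omega(T)\ge2J-2+\Omega(\Lambda).\tag{13}$$
When considering one group, we fix the good arms of the others. We write $\mathbb P_j$ for the law in which its good arm is $j$, and $\mathbb P_\varnothing$ for the law in which all its arms are bad.

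**Large groups: $h>L$.** Here $d_0L\le8k^2$ and $L<k$, so $\Lambda=O(k)$. Take $\theta=1-\gamma$. With $\tau=1$, only the good arm of $\mathcal G_i$ contributes to $V$, so (12) shows that it is played with probability at least $1-1/L$.

The event that $j$ is among the first $\lfloor h/2\rfloor$ pulls of the group has the same probability under $\mathbb P_j$ and $\mathbb P_\varnothing$, because the laws agree until $j$ is played. Averaged over $j$, this probability is at most $1/2$. With average probability at least $1/4$, the policy therefore makes $\lfloor h/2\rfloor\ge h/3$ pulls of gap $1$ in the group. On average over $\omega$, the groups cost at least $ph/12\ge k/48$, which proves (13).

**Small groups: $h\le L$.** Take
$$\tau=\min\{1,(d_0/L)^{1/3}\},\qquad n=\lceil2J/\tau\rceil\ge L/\tau,\qquad\theta=\tfrac14\sqrt{h/n}\le\tfrac14.$$
Since $k\le4ph\le4\sqrt{d_0L}$, we have $\Lambda\le6\sqrt{d_0L/\tau}$.

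Suppose first that $\mathbb P_\omega((1-\tau)N_3>2J)\ge1/8$ for some $\omega$. Then $\tau<1$, and $N_3>2J(1+\tau)$ with probability at least $1/8$. Hence $\mathbb E_\omega N_3\ge2J-2+\tau L/8$. As $\tau L=\sqrt{d_0L/\tau}$ in this case, (13) holds.

Otherwise, note that $(1-\tau)N_3\le2J$ and $N_{\mathcal G_i}<n$ together imply $V\le2J$. By (12), $\mathbb P_\omega(N_{\mathcal G_i}\ge n)\ge3/4$ for all $\omega$ and $i$.

Stop the experiment at the $n$th pull of the group or at round $T$, whichever comes first. Let $N_j'$ count the pulls of $j$ until then. The stopped laws satisfy $\mathrm{KL}(\mathbb P_\varnothing\|\mathbb P_j)=\theta^2\mathbb E_\varnothing N_j'/2$, and the events $\{N_j'>n/2\}$ are disjoint. Pinsker's and Jensen's inequalities give
$$\frac1h\sum_j\mathbb P_j(N_j'>n/2)\le\frac1h+\frac\theta2\sqrt{n/h}\le\frac58.$$
With average probability at least $1/8$, the group thus receives at least $n/2$ bad pulls. On average over $\omega$, the groups cost at least $p\theta n/16=p\sqrt{hn}/64=\Omega(\sqrt{d_0L/\tau})$, which proves (13).

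**Conclusion.** Since $\Lambda\ge k^{1/3}L^{2/3}$, the ratio $(L-J)/\Lambda$ tends to $0$ as $L\to\infty$, uniformly in $k$ and $m$. So (13) contradicts (11) when $c_1$ is small and $c_0$ is large. ∎

## C Proof of the inversion bounds

Let $a\prec_sb$ and $\Delta_a>\Delta_b$. Every $\lambda\in\bar{\mathcal H}_s$ has $(\lambda_a-\mu_a)+(\mu_b-\lambda_b)\ge\Delta_a-\Delta_b$, so by Cauchy–Schwarz,
$$\|\mu-\lambda\|_w^2\ge\frac{(\Delta_a-\Delta_b)^2}{1/w_a+1/w_b}.\tag{14}$$
Take $(w_a,w_b)$ proportional to $(\Delta_a^{-1/2},\Delta_b^{-1/2})$, letting $w_b\to\infty$ if $\Delta_b=0$. The right side then reaches $2$ at cost $2/(\sqrt{\Delta_a}-\sqrt{\Delta_b})^2$. Adding one such allocation per rival gives $C\le\sum_sc_s$. The pair $(a,a^*)$ serves all rivals with top arm $a$, which gives $C\le2H$.

Conversely, fix a rival $s$ and let $x=\max_{a\prec_sb}(\sqrt{\Delta_a}-\sqrt{\Delta_b})>0$. Define
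$$\lambda_a=\max\{\mu_b-x\sqrt{\Delta_b}:\ b=a\text{ or }a\prec_sb\}.$$
By transitivity, $\lambda\in\bar{\mathcal H}_s$. For $a\prec_sb$ we have $\mu_b-\mu_a\le x(\sqrt{\Delta_a}+\sqrt{\Delta_b})$, so $|\lambda_a-\mu_a|\le x\sqrt{\Delta_a}$ for all $a$. Any feasible $w$ therefore satisfies $2\le x^2\langle w,\Delta\rangle$. Hence $C\ge2/x^2=c_s\ge2/\Delta_{\max}$. ∎
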